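\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sig}{\mathrm{sig}}

\begin{document}
\title{Jamming aided Attacks on DC State Estimation:\\ Exact Design and its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A `detectable' generalized attack combines data injection with jamming so that a state estimator stays wrong after removing bad-data. We study it in the model of Deka, Baldick and Vishwanath: DC line flow and phase angle measurements, clean data, an estimator that removes as few measurements as possible, and one cost each for injection, insecure jamming and secure jamming, with jamming no costlier than injection. They divided the costs into three intervals, asserted that optimal attack design is NP-hard in two of them, and gave a heuristic. This paper computes an optimal attack exactly in all three intervals, deterministically, with $O(n^4)$ maximum flows on an $n$-bus grid. The hardness assertion is therefore incorrect unless $\mathrm{P}=\mathrm{NP}$. If secure jamming costs $r$ times as much as injection, for any fixed $r$, the algorithm takes time $O(m)+n^{2r+O(1)}$ on $m$ measurements. Two limits are proved for systems that may have parallel measurements. For positive jamming costs, the exponent $2r$ is optimal up to an additive constant under the Strong Exponential Time Hypothesis. If secure meters have two different jamming costs, the problem can be NP-hard even when jamming is no costlier than injection, and we determine for which permissible costs this happens.
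\end{abstract}

\section{Introduction}
A grid operator acts on a state estimate computed from remote meters. The least cost at which an adversary can falsify this estimate is a natural measure of grid security. A heuristic attack only bounds that cost from above, so it cannot show that a grid is safe against a given budget. This makes exact computation important.

Liu, Ning and Reiter \cite{hidden} introduced `hidden' attacks, which pass the bad-data test. Their minimum cost has been studied through graph cuts \cite{hendrickx} and, when measurements can also be made unavailable, through integer programming \cite{pan}. `Detectable' attacks \cite{frame,isgt} instead lead the estimator to discard correct measurements. If secure meters cannot be touched, designing such an attack is NP-hard \cite{isgt}, also when insecure meters can be jammed \cite{sgc}.

Deka, Baldick and Vishwanath \cite{source} allowed secure meters to be jammed as well. Their main result splits the permissible costs into three intervals. In Interval III the optimal attack is found in polynomial time. In Intervals I and II it is the better of the solutions to two constrained cut problems. They concluded that attack design is NP-hard there, and proposed an iterative method that has no approximation guarantee and may return no solution. We know of no later exact polynomial algorithm for these intervals.

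Our main result is that \textit{\textbf{in the model of \cite{source}, an optimal `detectable' generalized attack can be computed in deterministic polynomial time for all permissible costs.}} More precisely, consider $n$ buses and $m$ measurements. Let $r$ be the ratio of the secure jamming cost to the injection cost, and let $\kappa=\max\{2,\lceil 2r\rceil\}$. We prove that
\begin{itemize}
\item $O(\kappa n^{\kappa+2})$ maximum flows and $O(m+\kappa n^{\kappa+5})$ arithmetic operations suffice. The costs of \cite{source} have $\kappa=2$ (Theorem~\ref{main});
\item insecure meters may have individual costs, if jamming one is no costlier than injecting into it and all costs are at most a constant times the least injection cost. The running time remains polynomial (Theorem~\ref{individual});
\item for fixed $r>2$ and positive insecure jamming cost, time $O(m+n^{\kappa-2-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis (Theorem~\ref{seth});
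\item with two distinct permissible jamming costs for secure meters, the problem is NP-hard if the larger one plus the insecure jamming cost exceeds the injection cost, and polynomial otherwise (Theorem~\ref{two}).
\end{itemize}
Both lower bounds use parallel measurements.

Our approach draws on work on graph cuts. Armon and Zwick \cite{armon} solve multicriteria global cut problems by listing near-minimum cuts. The same plan is used for connectivity interdiction \cite{zenklusen}, with truncated weights in \cite{huang,cong}. It does not apply directly here, because an attack needs a cut that contains an insecure edge. Such cuts can be far heavier than the global minimum, and exponentially many of them can tie. Fung, Hariharan, Harvey and Panigrahi \cite{fhhp} showed that the cuts within a factor $\alpha$ of the lightest cut meeting a given edge set meet it in only $n^{O(\alpha)}$ ways. We need an oriented version of this fact, since the orientation is what lets one maximum flow complete the cut. We prove it by Karger's tree packing argument \cite{karger}, with Steiner forests in place of spanning trees. The oriented patterns are then listed by branching, in the manner of Vazirani and Yannakakis \cite{vy}.

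Section~\ref{sec:model} gives the model and Section~\ref{sec:known} reviews the known attack design. Section~\ref{sec:structure} reduces the search to polynomially many patterns, and Section~\ref{sec:algo} presents the algorithm. The lower bounds are in Section~\ref{sec:limits}, and Section~\ref{sec:conclusion} concludes.

\section{State Estimation \& Adversarial Model}
\label{sec:model}
\textbf{Measurement Model}: We follow \cite{source}. The state $x$ lists the phase angles of $n$ buses and of a reference bus with angle $0$. The unmanipulated data are clean, which we take to mean $z=Hx$. Each of the $m$ measurements is a line flow or a phase angle, and so is a non-zero multiple of the difference of two entries of $x$. The measurements are thus the edges of a multigraph $G_H=(V,E)$ on $n+1$ nodes, which is connected by observability. Any connected loopless multigraph arises in this way. We write $\delta(X)$ for the cut formed by the edges with exactly one end in $X\subseteq V$, and $[y]^+=\max\{y,0\}$.

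\textbf{Adversarial Tools}: The edges are divided into a secure set $S$ and a non-empty insecure set $S^c$. The adversary deletes a set $J$ of measurements by jamming, and adds to $z$ a vector $a$ supported in $S^c\setminus J$. Each non-zero entry of $a$ costs $p_I>0$. Jamming costs $p_J^S\ge0$ per secure edge and $p_J^{S^c}\ge0$ per insecure edge. We scale so that $p_I=1$ and write
\[
r=p_J^S/p_I,\qquad q=p_J^{S^c}/p_I .
\]
The costs are \emph{permissible} if $q\le r\le1$, which is Assumption 1 of \cite{source}. We assume this only where stated.

\textbf{Bad-data Removal}: The estimator discards as few received measurements as possible to make the rest consistent. It therefore outputs $x+c$, where $c$ vanishes at the reference and minimizes the number of edges $e\notin J$ with $(Hc)_e\ne a_e$. An attack is \emph{feasible} if $G_H-J$ is connected and $c=0$ is not a minimizer. The retained measurements are then observable, since otherwise shifting $c$ on one of their components would fit one more edge. An \emph{optimal} attack is a feasible attack of least cost. As in Interval III of \cite{source}, we count an attack as `detectable' also in the extreme case where nothing is discarded.

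\begin{definition}
A \emph{cut attack} on a cut $C$ labels each edge of $C$ as injected, jammed or untouched. Only insecure edges may be injected, and injected edges must outnumber untouched ones. Its least cost is denoted $f(C)$. A cut is \emph{exposed} if it contains an insecure edge, and $\OPT$ is the minimum of $f$ over exposed cuts.
\end{definition}

The quantity $\OPT$ is the one minimized in \cite{source}. Its equivalence with the estimation problem goes back to \cite{isgt,sgc}, and we include a proof for completeness.

\begin{lemma}\label{cuts}
For any non-negative costs, possibly meter-dependent, an optimal attack costs $\OPT$. A cut attack can be turned into a feasible attack of no greater cost in $O(m)$ time.
\end{lemma}
\begin{proof}
Take a feasible attack and a vector $c$ that fits more unjammed edges than $0$ does. Partition $V$ into the level sets of $c$. Inside a part, $c$ and $0$ fit the same edges. Between parts, $0$ fits exactly the untouched edges and $c$ fits only injected ones. So injected edges outnumber untouched edges between parts. Each such edge lies in the cuts of exactly two parts, so the same holds in $\delta(X)$ for some part $X$. Restricting to $\delta(X)$ gives a cut attack of no greater cost.

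Conversely, take a cut attack on $\delta(X)$. This cut is the disjoint union of the cuts $\delta(P)$ over the components $P$ of $G_H[X]$. Choose one in which injected edges outnumber untouched ones. In turn, $\delta(P)$ is the disjoint union of the cuts $\delta(Q)$ over the components $Q$ of $G_H-P$. Choose $Q$ in the same way, and drop all actions outside $\delta(Q)$. Both sides of $\delta(Q)$ are connected and an injected edge joins them, so $G_H-J$ is connected. Let $c$ be the indicator of the side without the reference, and put $a_e=(Hc)_e$ on the injected edges. Then $c$ misfits exactly the untouched edges of $\delta(Q)$, while $0$ misfits the injected ones. Hence the attack is feasible.
\end{proof}

Let $s(C)$ and $u(C)$ be the numbers of secure and insecure edges in $C$, written $s$ and $u$ when $C$ is clear. With $i$ injections, $1\le i\le u$, it is best to jam the cheapest $[s+u+1-2i]^+$ of the other edges. The resulting cost is piecewise linear in $i$ with at most three pieces. So $f(C)$ is computed from $(s,u)$ in $O(1)$ operations.

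\section{Attack Design by Constrained Cuts}
\label{sec:known}
Theorems 5--7 of \cite{source} distinguish three intervals of permissible costs:
\begin{itemize}
\item Interval I: $q\ge1/2$;
\item Interval II: $q<1/2$ and $q+r\ge1$;
\item Interval III: $q+r<1$.
\end{itemize}
In Interval III, one injects into a single edge of a minimum weight exposed cut and jams the others. In Intervals I and II, one finds a best cut with $s<u$ (Case A) and a best cut with $s\ge u>0$ (Case B), and takes the cheaper attack.

Deciding whether any cut has $s<u$ is NP-hard \cite{isgt}, and \cite{source} infers from this that attack design is NP-hard. However, the smaller of two optima can be easier to find than either one. Case A matters only when it has a solution at least as cheap as every attack of Case B.

A choice of weights for the two kinds of edges does not suffice either. Take $q=r=1$ and a star whose three leaves are attached by bundles with $(s,u)=(0,8)$, $(4,1)$ and $(3,4)$. Their attack costs are $5$, $5$ and $4$, and the third bundle is the only optimal cut. But $\frac14(0,8)+\frac34(4,1)=(3,\frac{11}{4})$. Under any two positive weights, one of the first two bundles is thus lighter than the third.

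\section{Structure of Optimal Generalized Attacks}
\label{sec:structure}
We treat all costs and both cases together. We show that an optimal cut is nearly the lightest exposed cut, and that such cuts cross the insecure edges in few ways.

\subsection{Weight of an Optimal Cut}
Put
\begin{equation}\label{param}
\theta=\min\{q,3/4\},\qquad \alpha=\max\{1,\,2\theta,\,\theta+r\}.
\end{equation}
Give weight $r$ to secure edges and $\theta$ to insecure edges, so that $w(C)=rs(C)+\theta u(C)$. Let $\lambda$ be the least weight of an exposed cut.

\begin{lemma}\label{near}
Every exposed cut $C$ satisfies
\begin{equation}\label{sandwich}
1+\frac{w(C)-\theta}{\alpha}\le f(C)\le 1+w(C)-\frac{\theta}{\alpha}.
\end{equation}
Consequently, $f(C)=\OPT$ implies $w(C)\le\alpha\lambda$.
\end{lemma}
\begin{proof}
Let a cheapest cut attack on $C$ have $i\ge1$ injections. Its jammed edges weigh at most their cost $f(C)-i$, and at most $i-1$ edges are untouched. Hence
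\begin{align*}
w(C)&\le \theta+(i-1)(\theta+\max\{\theta,r\})+f(C)-i\\
&\le\theta+\alpha(f(C)-1),
\end{align*}
which is the lower bound.

For the upper bound, suppose first that $q\le3/4$. Injecting into one edge and jamming the others costs $1+w(C)-\theta$, which suffices as $\alpha\ge1$. If $q>3/4$, jam the secure edges and inject into $\lfloor u/2\rfloor+1$ insecure ones. For every integer $u\ge1$ we have $\lfloor u/2\rfloor+1\le3u/4+1/2$. The cost is thus at most $w(C)+1/2$, which suffices as $\theta/\alpha\le1/2$.

The last claim follows by applying the lower bound to an optimal cut and the upper bound to an exposed cut of weight $\lambda$.
\end{proof}

These cuts cannot all be listed. As in an example from \cite{fhhp}, join two nodes by one insecure edge and by $n-1$ secure paths of length two. Then at least $2^{n-1}$ exposed cuts have weight $\lambda$. We therefore group the cuts.

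\subsection{Signatures of Cuts}
Fix a maximal forest $e_1,\dots,e_t$ of the insecure subgraph $(V,S^c)$, with $e_j=a_jb_j$ and $t\le n$. The \emph{signature} of $X\subseteq V$ is
\[
\sig(X)=\big(\mathbf 1_X(a_j)-\mathbf 1_X(b_j)\big)_{j=1}^t\in\{-1,0,1\}^t .
\]
The ends of any insecure edge are joined by a path in this forest. Summing differences along that path shows that $\sig(X)$ determines $\delta(X)\cap S^c$. In particular, $\delta(X)$ is exposed exactly when $\sig(X)\ne0$. One lightest cut per signature is enough.

\begin{lemma}\label{same}
If $\sig(Y)=\sig(X)\ne0$ and $w(\delta(Y))\le w(\delta(X))$, then $f(\delta(Y))\le f(\delta(X))$.
\end{lemma}
\begin{proof}
The two cuts have the same insecure edges, so $rs(\delta(Y))\le rs(\delta(X))$. Take a cut attack on $\delta(X)$, and suppose it leaves $\ell$ secure edges untouched. On $\delta(Y)$, keep the labels of the insecure edges, leave $\min\{\ell,s(\delta(Y))\}$ secure edges untouched, and jam the other secure edges. This is a cut attack. Its secure jamming costs $[rs(\delta(Y))-r\ell]^+\le rs(\delta(X))-r\ell$.
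\end{proof}

To count signatures we use the following published result.

\textbf{Steiner forest theorem} \cite{akr,gw}: \emph{Let a graph have edge lengths $\ell_e\ge0$ and a list of node pairs. Let $\xi\ge0$ satisfy $\sum_{e\in\delta(X)}\xi_e\ge1$ for every $X$ that separates a listed pair. Then some forest connects each listed pair and has length at most $2\sum_e\ell_e\xi_e$.}

\begin{lemma}\label{count}
Let $w\ge0$ be any edge weights under which every exposed cut weighs at least $\lambda>0$. Let $\alpha\ge1$, and let $h$ be an integer with $h+1>2\alpha$. Then the sets $X\subseteq V$ with $w(\delta(X))\le\alpha\lambda$ have at most
\[
N=\frac{8(h+1)}{h+1-2\alpha}\,n^h
\]
distinct signatures.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the family of forests of $G_H$ that connect $a_j$ to $b_j$ for every $j$. They may use secure edges. Every cut separating one of these pairs is exposed, so the Steiner forest theorem applies with $\xi=w/\lambda$. Thus, for every probability vector $\ell$ on $E$,
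\[
\min_{F\in\mathcal F}\ \sum_{e\in E}\ell_e\big(\mathbf 1_F(e)-2w_e/\lambda\big)\le0 .
\]
By the minimax theorem, there is a random $F\in\mathcal F$ with $\Pr[e\in F]\le2w_e/\lambda$ for all $e$. (This use of duality is standard; see \cite{carr}.)

For each signature to be counted, choose one representative $X$ with $w(\delta(X))\le\alpha\lambda$. The expectation of $|F\cap\delta(X)|$ is at most $2\alpha$. Markov's inequality gives
\begin{equation}\label{markov}
\Pr\big[\,|F\cap\delta(X)|\le h\,\big]\ge1-\frac{2\alpha}{h+1}.
\end{equation}

Now fix $F$ and orient its at most $n$ edges. The differences of $\mathbf 1_X$ along these edges determine $\sig(X)$, because $F$ contains a path from $a_j$ to $b_j$ for every $j$. Distinct representatives therefore have distinct difference vectors. So the number of representatives with $|F\cap\delta(X)|\le h$ is at most
\[
\sum_{i=0}^h2^i\binom ni\le n^h\sum_{i\ge0}\frac{2^i}{i!}<8n^h .
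\]
Taking the expectation of this number and using (\ref{markov}) proves the bound.
\end{proof}

\section{Algorithm For Exact Attack Construction}
\label{sec:algo}
The random forest is needed only in the analysis. The algorithm finds the signatures one coordinate at a time.

For $\pi\in\{-1,0,1\}^j$, let $W(\pi)$ be the least value of $w(\delta(X))$ over all $X\subseteq V$ whose signature begins with $\pi$, and let $X_\pi$ attain it. Both are found with at most one maximum flow, as follows. Contract each $e_i$ with $\pi_i=0$. Each non-zero $\pi_i$ forces one end of $e_i$ into $X$ and the other out of it. If some contracted node is forced both ways, then $W(\pi)=\infty$. If nothing is forced, take $X_\pi=\emptyset$. Otherwise, merge the nodes forced in into a source and those forced out into a sink, and find a minimum cut between them.

\begin{algorithm}
\caption{Exact `Detectable' Generalized Attack Design}
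\textbf{Input:} Graph $G_H$, sets $S$ and $S^c$, costs $q$ and $r$
\begin{algorithmic}[1]
\STATE Compute $w$, $\alpha$ and the forest $e_1,\dots,e_t$
\STATE $C\gets$ lightest of the minimum $a_j$--$b_j$ cuts, $1\le j\le t$
\STATE $\lambda\gets w(C)$
\IF{$\lambda>0$}
\STATE $P_0\gets\{\text{empty sequence}\}$
\FOR{$j=1$ to $t$}
\STATE $P_j\gets\{\pi\in P_{j-1}\times\{-1,0,1\}: W(\pi)\le\alpha\lambda\}$
\ENDFOR
\STATE $C\gets$ a cut $\delta(X_\pi)$ of least $f$, over $\pi\in P_t\setminus\{0\}$
\ENDIF
\STATE Apply Lemma~\ref{cuts} to a cheapest cut attack on $C$
\end{algorithmic}
\end{algorithm}

\textbf{Working and Complexity}: A prefix is kept only if it extends to a signature counted in Lemma~\ref{count}. This bounds the size of every list $P_j$ and gives our main result.

\begin{theorem}\label{main}
For all $q,r\ge0$, Algorithm 1 returns an optimal attack. With $\kappa=\max\{2,\lceil2r\rceil\}$, it uses $O(\kappa n^{\kappa+2})$ maximum flows on at most $n+1$ nodes, and $O(m+\kappa n^{\kappa+5})$ arithmetic operations.

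In particular, it uses $O(n^4)$ maximum flows for all permissible costs. For fixed permissible costs with $q+r<3/2$, which include Interval II, it uses $O(n^3)$.
\end{theorem}
\begin{proof}
A cut is exposed exactly when it contains some $e_j$, so $\lambda$ is computed correctly. If $\lambda=0$, then $f(C)\le1$ by (\ref{sandwich}). This is optimal, since every attack has an injection.

Let $\lambda>0$, let $f(\delta(X^*))=\OPT$, and put $\pi=\sig(X^*)\ne0$. By Lemma~\ref{near}, $w(\delta(X^*))\le\alpha\lambda$. Every prefix of $\pi$ is therefore kept, and $\pi\in P_t$. The set $X_\pi$ has the same signature as $X^*$, and its cut is no heavier. Lemma~\ref{same} gives $f(\delta(X_\pi))=\OPT$, and the output is optimal by Lemma~\ref{cuts}.

Each $\pi\in P_j$ is a prefix of $\sig(X_\pi)$, where $w(\delta(X_\pi))\le\alpha\lambda$. Hence $|P_j|\le N$, and at most $n+3nN$ flows are computed. By (\ref{param}), $2\alpha\le\kappa+3/2$. Taking $h=\kappa+1$ gives $N\le16(\kappa+2)n^{\kappa+1}$. For permissible costs with $q+r<3/2$, we have $\alpha=\max\{1,q+r\}<3/2$, and $h=2$ gives $N=24n^2/(3-2\alpha)$.

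The numbers of secure and insecure edges between each pair of nodes are tabulated once. After that, each flow problem is built and solved in $O(n^3)$ operations \cite{maxflow}, and each candidate cut is evaluated in $O(n^2)$.
\end{proof}

The proof of Lemma~\ref{same} uses only that secure edges share one cost and weight. We can thus let the costs of insecure meters vary.

\begin{theorem}\label{individual}
Let $\rho\ge1$. Suppose each insecure edge $e$ has injection cost $p_e\in[1,\rho]$ and jamming cost $q_e\in[0,p_e]$, and all secure edges have jamming cost $r\in[0,\rho]$. Then an optimal attack can be found deterministically in $m^{O(\rho)}$ operations.
\end{theorem}
\begin{proof}
Use the jamming costs as weights $w$, and define $\lambda$ accordingly. One injection on a lightest exposed cut, with the other edges jammed, shows that $\OPT\le\lambda+\rho$. An optimal cut attack has at most $\OPT$ injections, and fewer untouched edges.

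Suppose $\lambda\ge\rho$. The injected and jammed edges of this attack weigh at most $\OPT$, and its untouched edges weigh at most $\rho\,\OPT$. Its cut thus weighs at most $2(1+\rho)\lambda$. Run Algorithm 1 with $\alpha=2(1+\rho)$. Evaluate $f$ in $O(m^2)$ operations by a dynamic program over the edges of the cut, whose state is the number of injected minus untouched edges. The proof of Theorem~\ref{main} applies with $h=\lceil2\alpha\rceil$.

Suppose $\lambda<\rho$, so that $\OPT<2\rho$. Try all disjoint sets $I\subseteq S^c$ and $U\subseteq E$ with $|U|<|I|<2\rho$, and all orientations of $I$ in which no node is both a tail and a head. For each, find a set $X$ containing all tails and no heads whose cut in $G_H-(I\cup U)$ is lightest. Inject into $I$, leave $U\cap\delta(X)$ untouched, and jam the rest of $\delta(X)$. Every trial gives a cut attack. The trial that agrees with an optimal cut attack costs at most $\OPT$.
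\end{proof}

\section{Limits of Exact Attack Construction}
\label{sec:limits}
Our algorithm has an exponent that grows with $r$, and it needs a common jamming cost for secure meters. We show that neither feature can be removed, under standard hypotheses. The graphs in this section have parallel edges.

\subsection{Expensive Jamming of Secure Measurements}
The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for every $\epsilon>0$ there is a clause width $\omega$ such that $\omega$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

Our reduction splits the variables into groups and lists their assignments, as in \cite{williams}. An assignment is a position at which a path is cut. Parallel paths were used in \cite{bcx} to produce many Pareto-optimal cuts. Here the attack cost forces the positions to have a fixed sum, and this lets a single node test a conjunction of literals. The forcing comes from the following bound.

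\begin{lemma}\label{kink}
Let $r\ge2$ and $\eta=\min\{q,1/2\}$. Every exposed cut $C$ satisfies
\begin{align}
f(C)&\ge s+1+\eta\,|u-s-1|,\label{k1}\\
f(C)&\ge 1+r(s-u).\label{k2}
\end{align}
If $u=s+1$, then $f(C)=s+1$.
\end{lemma}
\begin{proof}
Let a cut attack inject into $i$ edges, and jam $j_1$ secure and $j_2$ insecure edges. Then
\[
i+j_1\ge s+1,\qquad 2i+j_1+j_2\ge s+u+1 .
\]
As $i\le u$, the first inequality gives $j_1\ge s+1-u$. The cost is therefore at least $s+1+(r-1)[s+1-u]^+$. This proves (\ref{k1}) for $u\le s+1$. The same quantity is at least $u+r(s+1-u)$, which proves (\ref{k2}).

Adding $1-2\eta$ times the first inequality to $\eta$ times the second gives
\[
i+(1-\eta)j_1+\eta j_2\ge s+1+\eta(u-s-1).
\]
The left side is at most the cost, so (\ref{k1}) holds for $u>s+1$. If $u=s+1$, injecting into all insecure edges attains (\ref{k1}).
\end{proof}

\begin{theorem}\label{seth}
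Fix rational costs $q>0$ and $r>2$, and let $\kappa=\lceil2r\rceil$. Under SETH, there is no $\varepsilon>0$ for which $\OPT$ can be computed on all measurement multigraphs in time $O(m+n^{\kappa-2-\varepsilon})$.
\end{theorem}
\begin{proof}
Put $k=\kappa-1$ and $g=k-1\ge3$. Note that $0<2r-k\le1$. Take an $\omega$-SAT formula with $\nu$ variables and $\mu\ge1$ distinct non-empty clauses. A \emph{term} is a clause together with an assignment to its variables that satisfies it. There are $M$ terms, where $\mu\le M=O(\nu^\omega)$. A full assignment agrees with exactly one term of each clause it satisfies, and with no other term.

Split the variables into $g$ groups of size at most $\lceil\nu/g\rceil$, and put $L=g2^{\lceil\nu/g\rceil}$. For $i\le g$, a position $x\in\{0,\dots,L\}$ encodes an assignment to group $i$ by its lowest binary digits. For a term $T$, let $d_{T,i}(x)$ be $1$ if this assignment conflicts with $T$, and $0$ otherwise. Set $d_{T,k}\equiv0$. Define
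\begin{align*}
R&=(k-1)(L+1),\qquad K=\lceil2M/\eta\rceil,\\
A&=1+\left\lceil\frac{2rKL+M(R+1)}{2r-k}\right\rceil,\\
s^*&=kA+M(R+1)-2\mu .
\end{align*}
Then $A>KL$, $A>M(R+1)$ and $s^*\ge kA$.

\emph{Construction.} The graph has two nodes $\sigma,\tau$ and three further parts.
\begin{enumerate}
\item For $1\le i\le k$, there is a path $\sigma=v_{i,0},v_{i,1},\dots,v_{i,L+1}=\tau$ with new inner nodes. Its \emph{link} $x$, for $0\le x\le L$, joins $v_{i,x}$ to $v_{i,x+1}$. The link consists of $A+\sum_Td_{T,i}(x)$ secure and $Kx$ insecure edges.
\item There are $s^*+1-KL$ insecure edges between $\sigma$ and $\tau$.
\item Each term $T$ has a node $y_T$, all of whose edges are secure. For each $i$, put $\psi(-1)=0$, $\psi(x)=x+d_{T,i}(x)$ for $0\le x\le L$, and $\psi(L+1)=L+1$. This sequence is non-decreasing. Join $y_T$ to $v_{i,x}$ by $\psi(x)-\psi(x-1)$ edges, for $0\le x\le L+1$. Finally, add $(k-2)(L+1)$ more edges from $y_T$ to $\sigma$, so that $y_T$ has degree $2R$.
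\end{enumerate}
We claim that $\OPT\le s^*+1$ exactly when the formula is satisfiable. Call a cut \emph{regular} if it contains exactly one link of each path.

\emph{Other cuts are too costly.} Let $C$ be exposed and not regular. If $C$ separates $\sigma$ from $\tau$, it has an odd number of links on each path, and so at least $k+2$ links. Then $s\ge(k+2)A>s^*$, and (\ref{k1}) gives $f(C)>s^*+1$.

Otherwise, $C$ has an even number of links on each path, and all its insecure edges lie in links. So it has at least two links, and $s-u\ge2(A-KL)$. By (\ref{k2}) and the choice of $A$,
\[
f(C)-1\ge2r(A-KL)>kA+M(R+1)>s^* .
\]

\emph{Regular cuts.} Let $C$ contain link $x_i$ of path $i$. Put
\[
\Delta=\sum_{i=1}^kx_i-L,\qquad D_T=\sum_{i=1}^kd_{T,i}(x_i).
\]
Then $u=s^*+1+K\Delta$. The node $y_T$ has $R+(\Delta+D_T-1)$ edges to the side of $\sigma$, and $R-(\Delta+D_T-1)$ to the side of $\tau$. Therefore
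\begin{equation}\label{secure}
s\ge kA+MR+\sum_T\big(D_T-|\Delta+D_T-1|\big),
\end{equation}
with equality when each $y_T$ is placed on its better side.

Suppose the assignment encoded by $x_1,\dots,x_g$ satisfies $\mu'$ clauses. Exactly $\mu'$ terms then have $D_T=0$. The value $D_T-|D_T-1|$ is $-1$ for these terms and $1$ for the others. With $\zeta=s-s^*$, (\ref{secure}) gives
\begin{equation}\label{excess}
\zeta\ge2(\mu-\mu')-M|\Delta|,
\end{equation}
and equality is attainable when $\Delta=0$.

If the formula is satisfiable, encode a satisfying assignment by positions $x_1,\dots,x_g<L/g$, and put $x_k=L-\sum_{i\le g}x_i$. Then $\Delta=0$, and we obtain a cut with $s=s^*$ and $u=s^*+1$. Its cost is $s^*+1$.

Conversely, let a regular cut cost at most $s^*+1$. By (\ref{k1}), $\zeta+\eta|K\Delta-\zeta|\le0$. Thus $\zeta\le0$, and (\ref{excess}) gives $|\zeta|\le M|\Delta|$. It follows that
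\[
2M|\Delta|\le\eta K|\Delta|\le(1+\eta)|\zeta|\le\tfrac32M|\Delta| .
\]
Hence $\Delta=\zeta=0$, and (\ref{excess}) gives $\mu'=\mu$. This proves the claim.

\emph{Size.} The costs are fixed, so $A=O(ML)$, $n=O(L+M)$ and $m=O(ML^2)$. The graph is built in time $2^{2\nu/g}\mathrm{poly}(\nu)$. We may assume $\varepsilon\le1$, so that $2\le g-\varepsilon$. An algorithm with running time $O(m+n^{g-\varepsilon})$ would then solve $\omega$-SAT in time $2^{(1-\varepsilon/g)\nu}\mathrm{poly}(\nu)$ for every $\omega$. This contradicts SETH.
\end{proof}

For these costs, and under SETH, Theorems~\ref{main} and~\ref{seth} place the best exponent of $n$ between $\lceil2r\rceil-2$ and $\lceil2r\rceil+5$.

\subsection{Two Kinds of Secure Measurements}
We return to permissible costs, but let each secure edge be of type 1 or type 2, with jamming cost $r_1$ or $r_2$. The adversary now prefers to leave the costlier type untouched. This resembles the two-terminal cut problem in which a given number of the most expensive edges are free, which is NP-hard with edge costs $1$ and $2$ \cite{drange}; see also \cite{wood}. To cover every pair of costs, we adapt the reduction from bisection to bicriteria cuts of Papadimitriou and Yannakakis \cite{py}.

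\begin{theorem}\label{two}
Fix rational costs $0\le q\le r_2<r_1\le p_I=1$. Optimal attack design on measurement multigraphs is solvable in polynomial time if $q+r_1\le1$, and is NP-hard if $q+r_1>1$.
\end{theorem}
\begin{proof}
Let $q+r_1\le1$, and take a cut attack with $i$ injections. Keep one injection and jam all other edges of the cut. The cost changes by at most $(i-1)(q-1+r_1)\le0$. So a lightest exposed cut under the jamming costs is optimal, and it is found with at most $n$ flows. This is the argument used for Interval III in \cite{source}.

Let $q+r_1>1$. Then $r_2\ge q>0$, and $r_0=\max\{1-q,r_2\}$ is less than $r_1$. Take a graph $\Gamma$ with $2b$ nodes and $\ell\ge1$ edges. Finding the least number of edges between two halves of size $b$ is NP-hard \cite{gjs}. As $r_0<r_1$, we can choose positive integers $K_1,K_2=O(\ell)$ with
\[
r_0K_1+\ell<r_2K_2<r_1K_1-\ell .
\]
Put $B=K_1b$, and make the edges of $\Gamma$ secure of type 2. Join every node of $\Gamma$ to a new node $\sigma$ by $K_1$ edges of type 1, and to a new node $\tau$ by $K_2$ edges of type 2. Join $\sigma$ to $\tau$ by $B+1$ insecure edges and $B$ edges of type 2.

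A cut is exposed exactly when it separates $\sigma$ from $\tau$. Suppose it puts $\beta$ nodes of $\Gamma$ with $\tau$ and contains $\gamma$ edges of $\Gamma$. Its numbers of secure edges of the two types are
\[
s_1=K_1\beta,\qquad s_2=B+K_2(2b-\beta)+\gamma .
\]
One injection, with all other edges jammed, costs $1+qB+r_1s_1+r_2s_2$. Each of up to $B$ further injections adds $1-q$ and allows one more untouched edge. As $r_1>r_2\ge q$ and $s_2\ge B$, it is best to leave type 1 edges untouched first, and then type 2 edges. Each of the first $\min\{s_1,B\}$ such steps saves $r_1-1+q$. Each remaining step, taken only if it helps, saves $[r_2-1+q]^+=r_0-1+q$. Hence
\begin{align*}
f={}&1+B+r_2s_2+r_1[s_1-B]^+-r_0[B-s_1]^+\\
={}&1+B+r_2(B+K_2b)+r_2\gamma\\
&+(r_1K_1-r_2K_2)[\beta-b]^+\\
&+(r_2K_2-r_0K_1)[b-\beta]^+ .
\end{align*}
The last two coefficients exceed $\ell$, while $0\le r_2\gamma\le\ell$. Every optimal cut therefore has $\beta=b$ and, subject to this, the least $\gamma$. So $\OPT$ determines the minimum bisection size of $\Gamma$.
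\end{proof}

\section{Conclusion}
\label{sec:conclusion}
In the three-cost model of \cite{source}, an optimal `detectable' generalized attack is computable in polynomial time for all permissible costs. Jamming of secure meters keeps the optimal cut close in weight to the lightest exposed cut, and such cuts have few signatures. For positive jamming costs and under SETH, the growth of our exponent with the secure jamming cost is optimal up to an additive constant. A second secure jamming cost can make the problem NP-hard. Our results are worst-case bounds, and we report no simulations. The best exponent for permissible costs remains open, as does the extension to bus injection measurements.

\begin{thebibliography}{99}
\bibitem{source}
D. Deka, R. Baldick, and S. Vishwanath, ``Jamming aided generalized data attacks: Exposing vulnerabilities in secure estimation'', arXiv:1509.04639, 2015.
\bibitem{hidden}
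Y. Liu, P. Ning, and M. K. Reiter, ``False data injection attacks against state estimation in electric power grids'', {\em ACM CCS}, 2009.
\bibitem{hendrickx}
J. M. Hendrickx, K. H. Johansson, R. M. Jungers, H. Sandberg, and K. C. Sou, ``Efficient computations of a security index for false data attacks in power networks'', {\em IEEE Trans. Automatic Control}, vol. 59, 2014.
\bibitem{pan}
K. Pan, A. Teixeira, M. Cvetkovic, and P. Palensky, ``Cyber risk analysis of combined data attacks against power system state estimation'', arXiv:1708.08349, 2017.
\bibitem{frame}
J. Kim, L. Tong, and R. J. Thomas, ``Data framing attack on state estimation with unknown network parameters'', {\em Asilomar Conference}, 2013.
\bibitem{isgt}
D. Deka, R. Baldick, and S. Vishwanath, ``Data attacks on power grids: Leveraging detection'', arXiv:1505.01881, 2015.
\bibitem{sgc}
D. Deka, R. Baldick, and S. Vishwanath, ``Optimal data attacks on power grids: Leveraging detection \& measurement jamming'', arXiv:1506.04541, 2015.
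\bibitem{armon}
A. Armon and U. Zwick, ``Multicriteria global minimum cuts'', {\em Algorithmica}, vol. 46, 2006.
\bibitem{zenklusen}
R. Zenklusen, ``Connectivity interdiction'', {\em Operations Research Letters}, vol. 42, 2014.
\bibitem{huang}
C.-C. Huang, N. Obscura Acosta, and S. Yingchareonthawornchai, ``An FPTAS for connectivity interdiction'', {\em IPCO}, 2024.
\bibitem{cong}
Y. Cong and K. Tian, ``A Lagrangian approach to interdiction of linear minimization problems'', arXiv:2604.23334, 2026.
\bibitem{fhhp}
W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi, ``A general framework for graph sparsification'', {\em STOC}, 2011. See also Fung and Harvey, arXiv:1005.0265, Theorem 1.6 and Section 3.
\bibitem{karger}
D. R. Karger, ``Minimum cuts in near-linear time'', {\em Journal of the ACM}, vol. 47, 2000.
\bibitem{vy}
V. V. Vazirani and M. Yannakakis, ``Suboptimal cuts: Their enumeration, weight and number'', {\em ICALP}, 1992.
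\bibitem{akr}
A. Agrawal, P. Klein, and R. Ravi, ``When trees collide: An approximation algorithm for the generalized Steiner problem on networks'', {\em SIAM J. Computing}, vol. 24, 1995.
\bibitem{gw}
M. X. Goemans and D. P. Williamson, ``A general approximation technique for constrained forest problems'', {\em SIAM J. Computing}, vol. 24, 1995.
\bibitem{carr}
R. Carr and S. Vempala, ``Randomized metarounding'', {\em Random Structures \& Algorithms}, vol. 20, 2002.
\bibitem{maxflow}
A. V. Goldberg and R. E. Tarjan, ``A new approach to the maximum-flow problem'', {\em Journal of the ACM}, vol. 35, 1988.
\bibitem{ip}
R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT'', {\em J. Computer and System Sciences}, vol. 62, 2001.
\bibitem{williams}
R. Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications'', {\em Theoretical Computer Science}, vol. 348, 2005.
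\bibitem{bcx}
C. Beideman, K. Chandrasekaran, and C. Xu, ``Multicriteria cuts and size-constrained $k$-cuts in hypergraphs'', arXiv:2006.11589, 2020.
\bibitem{drange}
P. G. Drange, F. V. Fomin, P. Golovach, and D. Sagunov, ``Discounted cuts: A Stackelberg approach to network disruption'', arXiv:2511.10804, 2025.
\bibitem{wood}
R. K. Wood, ``Deterministic network interdiction'', {\em Mathematical and Computer Modelling}, vol. 17, 1993.
\bibitem{py}
C. H. Papadimitriou and M. Yannakakis, ``On the approximability of trade-offs and optimal access of web sources'', {\em FOCS}, 2000.
\bibitem{gjs}
M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems'', {\em Theoretical Computer Science}, vol. 1, 1976.
\end{thebibliography}
\end{document}
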